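# Tchakaloff compression for complex polynomials and $L^q$ norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many points are needed, in the worst case, to compress a compactly supported positive measure so that the $L^q$ norms of all $d$-variate polynomials of degree $n$ are preserved up to a relative error $\varepsilon\le 1/2$. The dimension $d$ and the exponent $0<q<\infty$ are fixed. For complex polynomials and even $q$ the exact order is $n^d\min\{n,\log(1/\varepsilon)\}^d$. If $q$ is not an even integer, the order is $n^d\varepsilon^{-2d/(d+1+2q)}$ in $\mathbb R^d$ and $n^d\varepsilon^{-2d/(d+1+q)}$ in $\mathbb C^d$, up to a power of $\log(2/\varepsilon)$. The upper bounds require no regularity of the measure or of its support, and are attained by positive cubature formulas of degree $2n$.

*2020 AMS subject classification:* 41A10, 41A17, 46B07, 65D32.

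*Keywords:* Tchakaloff's theorem, Marcinkiewicz–Zygmund inequalities, complex polynomials, compressed sampling.

## 1 Introduction

This note studies how far a measure can be compressed when the quantities to be preserved are the $L^q$ norms of polynomials. Its starting point is the work of Vianello [20], which rests on Tchakaloff's theorem [19] in the following form, cf. [17, Thm. 1]. By a *measure* we always mean a nonzero, finite, positive Borel measure with compact support.

**Theorem 1** *Every measure $\mu$ on $\mathbb R^d$ has the same moments up to degree $k$ as some measure carried by at most $\binom{k+d}{d}$ points of $\operatorname{supp}\mu$.*

It is observed in [20] that, for $k=2n$, these $\mathcal O(n^d)$ points preserve the $L^2$ norm of every real polynomial of degree $n$. The reason is that $|p|^2$ is again a polynomial in $d$ variables. In $\mathbb C^d$ the functions $|p|^2$ span a space of dimension of order $n^{2d}$. If $q$ is not an even integer, the functions $|p|^q$ span an infinite-dimensional space. We ask what replaces Tchakaloff compression in these two situations.

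Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and $\beta=\dim_{\mathbb R}\mathbb F$. Let $\mathbb P_n^d$ be the space of polynomials on $\mathbb F^d$ with coefficients in $\mathbb F$ and total degree at most $n$. An *$\varepsilon$-compression* of a measure $\mu$ on $\mathbb F^d$ consists of points $a_1,\dots,a_m\in\operatorname{supp}\mu$ and positive weights $w_1,\dots,w_m$ such that

$$(1-\varepsilon)\int|p|^q\,d\mu\le\sum_{j=1}^m w_j\,|p(a_j)|^q\le(1+\varepsilon)\int|p|^q\,d\mu\;,\quad\forall p\in\mathbb P_n^d\;.\tag{1}$$

We denote by $m_q(n,\varepsilon)$ the least integer such that every measure on $\mathbb F^d$ has an $\varepsilon$-compression with at most that many points. Throughout, $n\ge1$, $0<\varepsilon\le1/2$, and $c,C$ are positive constants that depend only on $d$ and $q$ and may change from line to line.

**Theorem 2** *Let $\mathbb F=\mathbb C$ and let $q$ be a positive even integer. Then*

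$$c\,n^d\min\{n,\log(1/\varepsilon)\}^d\le m_q(n,\varepsilon)\le C\,n^d\min\{n,\log(1/\varepsilon)\}^d\;.$$

**Theorem 3** *Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and suppose that $q\in(0,\infty)$ is not an even integer. Then*

$$c\,n^d\varepsilon^{-\alpha}\le m_q(n,\varepsilon)\le C\,n^d\varepsilon^{-\alpha}\log^C(2/\varepsilon)\;,\qquad\alpha=\frac{2d}{d+1+2q/\beta}\;.$$

In both theorems the upper bound is attained by compressions that also integrate $\mathbb P_{2n}^d$ exactly. For example, the Gram matrix of degree $n$ of any planar measure is reproduced with relative error $\varepsilon$ by $\mathcal O(n\log(1/\varepsilon))$ points of its support.

Inequalities of the form (1) are known as Marcinkiewicz–Zygmund inequalities; see the survey [8]. For arbitrary measures, the best previous bounds that we know come from results on general $N$-dimensional spaces. There, $\mathcal O(N\varepsilon^{-2})$ points suffice for $q=2$ by Batson, Spielman and Srivastava [4], for $q=1$ (real scalars) by Reis and Rothvoss [18], and for $1<q<2$ by Dai and Kosov [7]. See also [21] for $0<q\le2$, and [2] for the worst case over general spaces when $q=2$. Together with the identity $|p|^q=|p^r|^{q/r}$, cf. [16], these results give $m_q(n,\varepsilon)\le Cn^d\varepsilon^{-2}$ for all $q>1$. What is new in Theorems 2 and 3 is therefore the dependence on the accuracy, which is obtained with no loss in $n$.

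For $n=1$ and $\mathbb F=\mathbb R$, the exponent $\alpha$ is known. It was found for $q=1$ in the approximation of zonoids by zonotopes [5, 15], and for $q\ge1$ by Li, Lin and Woodruff [14] and Li [13], whose embedding theorem has no logarithmic factor. If these results are applied to $\mathbb P_n^d$ as a space of dimension $N$, the exponent is $2(N-1)/(N+2q)$, which tends to $2$ as $n$ grows. Theorem 3 says that the exponent of degree one persists in every degree.

The main tool is Proposition 1 below. It cuts a fixed fraction of any generic weighted point set into cells, on which $\mathbb P_n^d$ is exponentially close to a space of small dimension. Tchakaloff's argument can then be applied cell by cell. The proof combines the isotropic position of Barthe and Forster [3, 10], eigenvalue counting in the manner of Landau [12], and multiplication by fast decreasing polynomials, a device used on convex bodies in [9]. For Theorem 3 we also borrow from Matoušek [15] the idea of matching moments on small groups of points that are rarely separated by a zero set. Iterative reweighting, the hyperbolic cosine potential and the Fourier method for lower bounds are standard in discrepancy theory, cf. [6].

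## 2 Local structure of polynomial spaces

Set $N_n=\dim(\mathbb P_n^d)=\binom{n+d}{d}$. We shall use that

$$(n+1)^d/d!\le N_n\le(n+1)^d\;,\qquad N_m\le(m/s)^dN_s\quad(m\ge s\ge1)\;.$$

If $A$ is a positive semidefinite matrix and $Q$ is an orthogonal projection of rank at most $H$, the Cauchy–Schwarz inequality gives

$$(\operatorname{tr}QA)^2\le H\sum_{i,j}|A_{ij}|^2\;.\tag{2}$$

We call $X=\{x_1,\dots,x_M\}\subset\mathbb F^d$ *generic* if, for every $s$, any $N_s$ of its points are unisolvent for $\mathbb P_s^d$. Subsets of generic sets are generic. Generic sets are dense in $(\mathbb F^d)^M$, because they are defined by the nonvanishing of finitely many nonzero polynomials.

**Lemma 1** *Let $X$ be generic, $s\ge1$ and $L=M/N_s>1$. There exist $\rho_i>0$ and $\ell_j\in\mathbb P_s^d$ such that the matrix $\Gamma_{ij}=\rho_i\ell_j(x_i)$ is Hermitian, and the numbers $\gamma_{ij}=|\Gamma_{ij}|^2$ satisfy*

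$$\gamma_{ij}\le1\;,\qquad\sum_{i}\gamma_{ij}=L\;,\qquad\sum_{i,j}\gamma_{ij}^2\ge2^{-d}ML\;.\tag{3}$$

**Proof.** Let $\phi(x)$ be the column vector formed by a basis of $\mathbb P_s^d$, and let $G(t)=\sum_ie^{t_i}\phi(x_i)\phi(x_i)^*$ for $t\in\mathbb R^M$. By the Cauchy–Binet formula and genericity,

$$\det G(t)=\sum_{|S|=N_s}c_S\exp\Big(\sum_{i\in S}t_i\Big)\;,\qquad c_S>0\;.$$

On the hyperplane $\sum t_i=0$, the sum of the $N_s$ largest coordinates is positive for $t\neq0$, since $N_s<M$. Hence $\log\det G(t)$ tends to infinity with $|t|$ on this hyperplane and has a minimum there. At the minimum the partial derivatives $e^{t_i}\phi(x_i)^*G^{-1}\phi(x_i)$ are all equal. Their sum is $N_s$, so each equals $1/L$.

Thus, with $\rho_i=(Le^{t_i})^{1/2}$, the vectors $u_i=\rho_iG^{-1/2}\phi(x_i)$ have unit length and $\sum_iu_iu_i^*=L\,\mathrm{Id}$. The matrix $\Gamma_{ij}=u_j^*u_i$ has the required form and satisfies the first two relations in (3). The matrix $(\Gamma_{ij}^2)$ is positive semidefinite with trace $M$. Its rank is at most $N_{2s}\le2^dN_s$, because $\ell_j^2\in\mathbb P_{2s}^d$. The third relation now follows from (2). $\square$

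Given positive weights $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_M)$, we work with the space of weighted samples

$$V=\big\{(\sigma_i^{1/q}p(x_i))_{i=1}^M:\ p\in\mathbb P_n^d\big\}\subset\mathbb F^M\;,\qquad\|f\|_q^q=\sum_i|f_i|^q\;.$$

**Proposition 1** *There are positive constants $c_0=c_0(d)<1$ and $C_0=C_0(d,q)$ with the following property. Let $X$ be generic, $s,R\ge1$ integers, $L=M/N_s\ge2$ and $k\ge\log L$. Then there are disjoint "cells" $B\subset\{1,\dots,M\}$, each with an absolutely homogeneous functional $[\,\cdot\,]_B\geq 0$ on $V$, such that:*

*(a) $c_0L\le|B|\le L/c_0$, and the cells cover at least $c_0M$ indices;*

*(b) $\sum_{i\in B}|f_i|^q\le[f]_B^q$ and $\sum_B[f]_B^q\le2\|f\|_q^q$ for all $f\in V$;*

*(c) for $r\in\{1,R\}$ there is a subspace $E_{B,r}\subset\mathbb F^B$ with*

$$\dim E_{B,r}\le C_0\,r^d(k+n/s)^d\;,$$

*such that, whenever $f^1,\dots,f^r\in V$ and $[f^1]_B,\dots,[f^r]_B\le1$, the entrywise product $f^1\cdots f^r$, restricted to $B$, lies within Euclidean distance $e^{-rk}$ of $E_{B,r}$.*

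**Proof.** Take $\Gamma$ from Lemma 1, put $\theta=2^{-d-1}$, and associate with each index $j$ the sets

$$I_j=\{i:\gamma_{ij}\ge\theta\}\subset I_j^*=\{i:\gamma_{ij}\ge\theta/4\}\;.$$

The terms with $\gamma_{ij}<\theta$ contribute at most $\theta ML$ to $\sum\gamma_{ij}^2$. Hence (3) gives

$$|I_j|\le L/\theta\;,\qquad|I_j^*|\le4L/\theta\;,\qquad\sum_j|I_j|\ge\theta ML\;.\tag{4}$$

For $r\in\{1,R\}$ set $\omega=2r/q$ and

$$t=t_r=\lceil2rk+(\omega+1)\log(4L/\theta)\rceil\;,$$

so that $\omega+1\le t\le Crk$. Let $\Pi$ be the orthogonal projection of $\mathbb F^M$ onto

$$W_r=\big\{(\sigma_i^{r/q}\rho_i^{\,t}\,p(x_i))_{i=1}^M:\ p\in\mathbb P_{rn+ts}^d\big\}\;,$$

and let $\tau_{j,r}=\sum_{i\in I_j^*}\Pi_{ii}$. By the symmetry of $\gamma$, each $i$ belongs to at most $4L/\theta$ of the sets $I_j^*$. Therefore

$$\sum_j\tau_{j,r}\le\frac{4L}{\theta}\,N_{rn+ts}\le\frac{4M}{\theta}\,(t_r+rn/s)^d\;.$$

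Call $j$ *good* if $\tau_{j,r}\le16\,\theta^{-3}(t_r+rn/s)^d$ for both values of $r$. At most $\theta^2M/2$ indices are not good, so by (4) we have $\sum_{j\text{ good}}|I_j|\ge\theta ML/2$.

We choose the cells one at a time. Let $U$ be the union of those already chosen, and suppose that $|U|<\theta^2M/4$. Then $\sum_j|I_j\cap U|\le|U|L/\theta\le\theta ML/4$. Hence some good $j$ has $|I_j\setminus U|\ge\theta L/4$. We take $B=I_j\setminus U$ as the next cell and call $j$ its center. When the process stops, (a) holds with $c_0=\theta^2/4$.

For a cell $B$ with center $j$, define

$$[f]_B^q=\sum_{i\in B}|f_i|^q+\frac1L\sum_{i=1}^M\gamma_{ij}|f_i|^q\;.$$

Different cells have different centers, so (b) follows from (3).

To prove (c), let $T$ be the restriction map from $W_r$ to $\mathbb F^{I_j^*}$. The eigenvalues $\lambda_l$ of $T^*T$ lie in $[0,1]$ and have sum $\tau_{j,r}$. Let $W'$ be the span of the eigenvectors with $\lambda_l>1/2$, so that $\dim W'\le2\tau_{j,r}$. Let $F\in W_r$ have coordinates $z_l$ in an orthonormal eigenbasis, and let $F'$ be its orthogonal projection on $W'$. Then

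$$\sum_{i\in I_j^*}|F_i-F_i'|^2=\sum_{\lambda_l\le1/2}\lambda_l|z_l|^2\le\sum_l(1-\lambda_l)|z_l|^2=\sum_{i\notin I_j^*}|F_i|^2\;.\tag{5}$$

We define $E_{B,r}=\{(F_i'\,\Gamma_{ij}^{-t})_{i\in B}:F'\in W'\}$. Since $j$ is good, this space satisfies the required dimension bound.

Let $h=f^1\cdots f^r$ be as in (c). Each factor satisfies $\gamma_{ij}|f_i|^q\le L$, hence $\gamma_{ij}^\omega|h_i|^2\le L^\omega$ for all $i$. The vector $F_i=h_i\Gamma_{ij}^{\,t}$ belongs to $W_r$. Since $\gamma_{ij}\ge\theta$ on $B$ and $\gamma_{ij}<\theta/4$ outside $I_j^*$, (5) and (3) yield

$$\operatorname{dist}(h|_B,E_{B,r})^2\le\theta^{-t}L^\omega\sum_{i\notin I_j^*}\gamma_{ij}^{\,t-\omega}\le\theta^{-t}L^{\omega+1}(\theta/4)^{t-\omega-1}=4^{-t}(4L/\theta)^{\omega+1}\le e^{-2rk}\;.\quad\square$$

## 3 Compressed sampling

We shall remove a fixed fraction of the points at a time, using a bounded form of the linear algebra behind Theorem 1.

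**Lemma 2** *Any system of $D$ homogeneous real linear equations in $m$ unknowns has a solution $y\in[-1,1]^m$ with at least $m-D$ entries equal to $\pm1$.*

**Proof.** Take a vertex $y$ of the polytope of solutions in $[-1,1]^m$. If more than $D$ of its entries were in $(-1,1)$, some nonzero solution $z$ would be supported on them. Then $y\pm tz$ would lie in the polytope for small $t$, which is impossible. $\square$

A *$\delta$-thinning* of $(X,\boldsymbol\sigma)$ is a vector $y\in[-1,1]^M$ such that

$$\sum_iy_i\sigma_i\,p(x_i)=0\;,\quad\forall p\in\mathbb P_{2n}^d\;,\tag{6}$$

$$\Big|\sum_iy_i|f_i|^q\Big|\le\delta\,\|f\|_q^q\;,\quad\forall f\in V\;.\tag{7}$$

Notice that (6) amounts to at most $2N_{2n}$ real equations.

**Lemma 3** *Let $0<c_1<1$ and $\Lambda_1\ge1$. Let $\delta(\Lambda)>0$ be such that $\Lambda^{1/2}\delta(\Lambda)$ is nonincreasing for $\Lambda\ge\Lambda_1$, and $\delta(\Lambda_1)\le c_1\varepsilon/8$. Suppose that every generic $(X,\boldsymbol\sigma)$ with $M=\Lambda n^d$ points, $\Lambda\ge\Lambda_1$, has a $\delta(\Lambda)$-thinning with at least $c_1M$ entries $\pm1$. Then every measure has an $\varepsilon$-compression with at most $\Lambda_1n^d$ points that is exact on $\mathbb P_{2n}^d$.*

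**Proof.** First let $\mu$ have masses $\sigma_i$ on a generic set with $M\ge\Lambda_1n^d$, and take such a thinning $y$. Changing its sign if necessary, we may assume that at least $c_1M/2$ entries equal $-1$. Replace $\sigma_i$ by $(1+y_i)\sigma_i$ and discard the points of zero weight. The integrals of $\mathbb P_{2n}^d$ are unchanged, and each $\int|p|^q\,d\mu$ has relative change at most $\delta(\Lambda)$.

Repeat until fewer than $\Lambda_1n^d$ points remain. If the steps are numbered backwards by $l=0,1,\dots$, then step $l$ has $\Lambda\ge\Lambda_1(1-c_1/2)^{-l}$. The relative errors therefore sum to at most

$$\delta(\Lambda_1)\sum_{l\ge0}(1-c_1/2)^{l/2}\le4\delta(\Lambda_1)/c_1\le\varepsilon/2\;,$$

and (1) follows since $e^{\varepsilon/2}\le1+\varepsilon$.

An arbitrary $\mu$ is the weak limit of measures $\mu_l$ with finite generic support contained in the $1/l$-neighborhood of $\operatorname{supp}\mu$. Their compressions have bounded mass, bounded support and at most $\Lambda_1n^d$ points. Along a subsequence the points and weights converge, and the limit points lie in $\operatorname{supp}\mu$. For each fixed polynomial, (1) and exactness pass to the limit. Finally we discard the zero weights. $\square$

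### 3.1 Complex polynomials and even exponents

**Proposition 2** *Let $\mathbb F=\mathbb C$ and $q=2$. There are positive constants $\kappa,c,\Lambda_0$, depending only on $d$, such that every generic $(X,\boldsymbol\sigma)$ with $M=\Lambda n^d$, $\Lambda\ge\Lambda_0$, has a $6\exp(-\kappa\Lambda^{1/d})$-thinning with at least $cM$ entries $\pm1$.*

**Proof.** Put $k=\kappa\Lambda^{1/d}$, where $\kappa\le1/18$ will be fixed below. If $k>n$, then $M\ge2(3n)^{2d}$. The real polynomials of degree $2n$ on $\mathbb R^{2d}$ form a space of dimension at most $(3n)^{2d}$. Applying Lemma 2 to their weighted samples gives a $0$-thinning with at least $M/2$ entries $\pm1$.

Now let $k\le n$, and take $s=\lceil n/k\rceil$. Then $n/k\le s<s+1\le3n/k$, so that

$$3^{-d}\Lambda k^d\le L\le d!\,\Lambda k^d\;.$$

For large $\Lambda$ we have $L\ge2$ and $k\ge\log L$. Proposition 1, with $R=1$, gives cells and spaces $E_B=E_{B,1}$ of dimension at most $C_0(2k)^d$. The vectors $(|g_i|^2)_{i\in B}$, $g\in E_B$, span a real space of dimension at most

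$$(\dim E_B)^2\le C_0^2\,4^d\kappa^d\Lambda k^d\le C_0^2\,(12\kappa)^dL\le|B|/2\;,$$

provided that $\kappa$ is small enough.

Apply Lemma 2 on the union $U$ of the cells. We require (6), and $\sum_{i\in B}y_i|g_i|^2=0$ for all $B$ and all $g\in E_B$. Outside $U$ we set $y_i=0$. For large $\Lambda$, at least $|U|/2-2N_{2n}\ge c_0M/4$ entries are $\pm1$.

Given $f\in V$ and a cell $B$, by (c) and homogeneity there is $g\in E_B$ with $\|f-g\|_{\ell^2(B)}\le e^{-k}[f]_B$. Hence

$$\Big|\sum_{i\in B}y_i|f_i|^2\Big|\le\sum_{i\in B}\big||f_i|^2-|g_i|^2\big|\le\|f-g\|_{\ell^2(B)}\big(\|f\|_{\ell^2(B)}+\|g\|_{\ell^2(B)}\big)\le3e^{-k}[f]_B^2\;.$$

Summing over the cells and using (b), we get (7) with $\delta=6e^{-k}$. $\square$

**Proof of the upper bound in Theorem 2.** For $q=2$, Proposition 2 and Lemma 3, with $\Lambda_1=C\log^d(1/\varepsilon)$, give $Cn^d\log^d(1/\varepsilon)$ points. Theorem 1 in $\mathbb R^{2d}$, with degree $2n$, gives $Cn^{2d}$ points. Both formulas are exact on $\mathbb P_{2n}^d$. For a general even $q$, write $|p|^q=|p^{q/2}|^2$ and use the case $q=2$ in degree $qn/2$. $\square$

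A very small $\varepsilon$ matters when orthogonal expansions are discretized directly, as in hyperinterpolation. The argument of An and Wu [1] gives the following complex counterpart of the error estimate in [20]. Here $E_n(f;K)$ is the error of best uniform approximation to $f$ on $K$ from $\mathbb P_n^d$.

**Corollary 1** *Let $\mu$ be a measure on $\mathbb C^d$ with support $K$, and let $\{\phi_l\}$ be an orthonormal basis of $\mathbb P_n^d|_K$ in $L^2(\mu)$. There are at most $Cn^d\log^d(1/\varepsilon)$ points $a_j\in K$ and weights $w_j>0$ such that $\mathcal H_nf=\sum_l\big(\sum_jw_jf(a_j)\overline{\phi_l(a_j)}\big)\phi_l$ satisfies*

$$\|f-\mathcal H_nf\|_{L^2(\mu)}\le3\sqrt{\mu(K)}\,E_n(f;K)+\varepsilon\|f\|_{L^2(\mu)}\;,\quad\forall f\in C(K)\;.$$

**Proof.** Take the compression just constructed for $q=2$, for which $\sum w_j=\mu(K)$. By (1), $\|p-\mathcal H_np\|_{L^2(\mu)}\le\varepsilon\|p\|_{L^2(\mu)}$ for $p\in\mathbb P_n^d$, and $\|\mathcal H_ng\|_{L^2(\mu)}^2\le(1+\varepsilon)\sum w_j|g(a_j)|^2$ for every $g$. Apply these inequalities to a best approximation $p$ and to $g=f-p$, and use $1+\varepsilon+\sqrt{1+\varepsilon}\le3$. $\square$

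### 3.2 General exponents

For general $q$ we must also control how the zero set of a polynomial cuts a cell. This is where the products of $R$ factors in Proposition 1 are used.

**Proposition 3** *Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, $0<q<\infty$, and $\alpha=2d/(d+1+2q/\beta)$. There is $\Lambda_0=\Lambda_0(d,q)$ such that every generic $(X,\boldsymbol\sigma)$ with $M=\Lambda n^d$, $\Lambda\ge\Lambda_0$, has a $\Lambda^{-1/\alpha}(\log\Lambda)^C$-thinning with at least $cM$ entries $\pm1$.*

**Proof.** *Step 1: parameters.* Let $s=s_0n$, where the integer $s_0=s_0(d)$ is so large that $c_0^2N_s\ge4N_{2n}$. Then $L=M/N_s$ is comparable to $\Lambda$, and we assume it large. In this proof $x\lesssim x'$ means $x\le(\log L)^Cx'$. Note that

$$\frac1\alpha=\frac12+\frac1d\Big(\frac12+\frac q\beta\Big)\;.\tag{8}$$

Define $\eta$ by $L\,\eta^{\min\{1,q\}}=L^{-1/\alpha}$, and set

$$k=3\log(1/\eta)\;,\qquad D=\lceil C_0(2k)^d\rceil\;,\qquad G=2(2D+1)^{\lceil q\rceil}\;.$$

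Then $k\ge\log L$ and $k,D,G\lesssim1$. Let $R$ be the largest integer with $32D^2G\,R^d\le c_0L$. We have

$$L^{1/d}\lesssim R\le L^{1/d}\;,\qquad\eta\le1/R\;,\qquad\eta^q\le R^{-1/2-q/\beta}\;.\tag{9}$$

Apply Proposition 1 with these $s,R,k$. The spaces $E_{B,r}$ have dimension at most $Dr^d$, and the accuracy in (c) is $\eta^{3r}$.

Fix a cell $B$, and let $\mathcal K=\{f|_B:f\in V,\ [f]_B\le1\}$. In Steps 2–5 we construct $y\in[-1,1]^B$, with at least $|B|/8$ entries $\pm1$, such that

$$\Big|\sum_{i\in B}y_i|f_i|^q\Big|\lesssim L^{-1/\alpha}\;,\quad\forall f\in\mathcal K\;.\tag{10}$$

*Step 2: a linear model on the cell.* Let $P$ be the orthogonal projection onto $E_{B,1}$. Choose elements of $\mathcal K$ whose projections form a basis of $\operatorname{span}P\mathcal K$, with determinant at least half of the supremum in modulus. Add zero vectors so as to obtain exactly $D$ elements $g^1,\dots,g^D\in\mathcal K$.

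On $\mathbb F^D$ we use the maximum norm $|\cdot|$ and the bilinear product $b\cdot v$. By Cramer's rule, every $f\in\mathcal K$ satisfies $Pf=\sum_lb_lPg^l$ with $|b|\le2$. Thus the vectors $v_i=(g_i^1,\dots,g_i^D)$ satisfy $|f_i-b\cdot v_i|\le(1+2D)\eta^3$. By (b), we also have $|f_i|\le1$, $|v_i|\le1$ and $\sum_{i\in B}|v_i|^q\le D$.

Let $\mathcal N$ be an $\eta$-net in $\{|b|\le2\}$ with $\log|\mathcal N|\lesssim1$. For every $f\in\mathcal K$ there is $b\in\mathcal N$ with $|f_i-b\cdot v_i|\le4D\eta$ on $B$, and hence

$$\sum_{i\in B}\big||f_i|^q-|b\cdot v_i|^q\big|\lesssim L\,\eta^{\min\{1,q\}}=L^{-1/\alpha}\;.$$

It is therefore enough to prove (10) with $f_i$ replaced by $b\cdot v_i$, $b\in\mathcal N$.

At least half of the indices of $B$ satisfy $|v_i|^q\le2D/|B|$. Among these, set $y_i=1$ whenever $|v_i|<\eta$. The total contribution of such indices is $\lesssim L\eta^q\le L^{-1/\alpha}$. Call the others *active*. An active index satisfies

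$$|v_i|\ge\eta\;,\qquad|v_i|^q\lesssim1/L\;.\tag{11}$$

*Step 3: finding a group.* Let $S$ be a set of at least $|B|/4$ active indices, and let $\pi$ be any probability distribution on $\mathcal N$. There are a coordinate $l$ and a subset $S'\subset S$, with $|S'|\ge|S|/D$, such that $|v_{il}|=|v_i|$ on $S'$. For $i\in S'$ put $z_i=v_i/v_{il}$, so that $|z_i|=z_{il}=1$. Define

$$\chi_{ij}(b)=\frac{|b\cdot z_i-b\cdot z_j|}{|b\cdot z_i|+|b\cdot z_j|+\eta}\le1\;.$$

We claim that there are $i\in S'$ and $J\subset S'$, with $|J|=G$, such that

$$\mathbb E_\pi\,\chi_{ij}(b)^2\lesssim1/R\;,\qquad|z_i-z_j|\lesssim R^{-1/\beta}\;,\quad\forall j\in J\;.\tag{12}$$

Let $\mathcal Z$ be the set of numbers $\eta,2\eta,4\eta,\dots$ not exceeding $5D$, so that $|\mathcal Z|\lesssim1$. For $|b|\le2$ and $\zeta\in\mathcal Z$, let $\psi_i(b,\zeta)\in\mathbb F^2$ be the vector $(b\cdot z_i,\zeta)$ divided by its Euclidean length. By Lagrange's identity,

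$$1-|\langle\psi_i,\psi_j\rangle|^2=\frac{\zeta^2\,|b\cdot z_i-b\cdot z_j|^2}{(|b\cdot z_i|^2+\zeta^2)(|b\cdot z_j|^2+\zeta^2)}\;.\tag{13}$$

The denominator of $\chi_{ij}(b)$ lies in $[\zeta,2\zeta)$ for some $\zeta\in\mathcal Z$. For this $\zeta$, the quantity (13) is at least $\chi_{ij}(b)^2/16$.

Take any $R$ pairs $(b^r,\zeta_r)$, and form the unit vectors

$$\Psi_i=\bigotimes_{r=1}^R\psi_i(b^r,\zeta_r)=\kappa_i\bigotimes_{r=1}^R(b^r\cdot v_i,\ \zeta_rv_{il})\;,\qquad i\in S'\;.$$

By (11), the scalars $\kappa_i$ satisfy $|\kappa_i|\le\eta^{-2R}$. As a function of $i$, each of the $2^R$ coordinates of the last tensor product is a linear combination of products of $R$ of the vectors $g^1,\dots,g^D$. The moduli of the coefficients sum to at most $(5D)^R$.

Let $\Psi$ be the matrix with rows $\Psi_i$. Let $Q$ be the orthogonal projection onto $\{(\kappa_ig_i)_{i\in S'}:g\in E_{B,R}\}$, whose rank is at most $H=DR^d$. By (c), the Frobenius norm of $\Psi-Q\Psi$ is at most

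$$2^{R/2}(5D)^R\eta^{-2R}\eta^{3R}=(5\sqrt2\,D\eta)^R\le1/2\;.$$

Hence $\operatorname{tr}(Q\Psi\Psi^*)\ge|S'|/2$, and (2) gives

$$\sum_{i,j\in S'}|\langle\Psi_i,\Psi_j\rangle|^2\ge\frac{|S'|^2}{4H}\;.\tag{14}$$

Let $\pi_0$ be the law of $\mathbf e_{l'}-u\,\mathbf e_l$, where $\mathbf e_1,\dots,\mathbf e_D$ is the standard basis, and $l'\in\{1,\dots,D\}$ and $u\in[-1,1]$ are independent and uniform. Choose all the $b^r$ and $\zeta_r$ independently, with $b^r$ distributed as $(\pi+\pi_0)/2$ and $\zeta_r$ uniform in $\mathcal Z$. If $\varrho_{ij}$ denotes the expectation of (13), then

$$\mathbb E\,|\langle\Psi_i,\Psi_j\rangle|^2=(1-\varrho_{ij})^R\le e^{-R\varrho_{ij}}\;.$$

By (14), some $i$ satisfies $\sum_je^{-R\varrho_{ij}}\ge|S'|/(4H)$. At least $|S'|/(8H)$ terms of this sum are then at least $1/(8H)$. By the choice of $R$, we have $|S'|/(8H)\ge G$. Let $J$ consist of $G$ such indices. For $j\in J$,

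$$\mathbb E_\pi\,\chi_{ij}^2+\mathbb E_{\pi_0}\,\chi_{ij}^2\le32\,|\mathcal Z|\,\varrho_{ij}\le32\,|\mathcal Z|\,\frac{\log(8H)}{R}\lesssim\frac1R\;.\tag{15}$$

This proves the first inequality in (12). For the second, observe that with probability at least $1/D$ the coordinate $l'$ realizes $|z_i-z_j|$, and that $b\cdot z_i=z_{il'}-u$ under $\pi_0$. On this event $\chi_{ij}\ge|z_i-z_j|/5$, so (15) gives $|z_i-z_j|\lesssim R^{-1/2}$. This settles the complex case.

In the real case we may assume $|z_i-z_j|\ge\eta$, by (9). On the same event, $u$ falls between $z_{il'}$ and $z_{jl'}$ with probability $|z_i-z_j|/2$, and then $\chi_{ij}\ge1/2$. Now (15) gives $|z_i-z_j|\lesssim1/R$, and the claim is proved.

*Step 4: compressing the group.* The real polynomials $\varphi$ of degree at most $\lceil q\rceil$ in the real coordinates of $\mathbb F^D$ form a space of dimension at most $G/2$. By Lemma 2 there is $y\in[-1,1]^J$, with at least $G/2$ entries $\pm1$, such that $\sum_{j\in J}y_j|v_j|^q\varphi(z_j)=0$ for all these $\varphi$. For $b\in\mathcal N$ put

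$$\Delta(b)=\sum_{j\in J}y_j|b\cdot v_j|^q=\sum_{j\in J}y_j|v_j|^q\,|b\cdot z_j|^q\;.$$

Let $\xi=b\cdot z_i$ and $h=\max_{j\in J}|b\cdot z_j-\xi|$. By (12), $h\lesssim R^{-1/\beta}$. If $h=0$ then $\Delta(b)=0$, so assume $h>0$.

If $h<|\xi|/2$, we subtract from $|\cdot|^q$ its Taylor polynomial of degree $\lceil q\rceil$ at $\xi$, in real coordinates. This does not change $\Delta(b)$, and the remainder at each $b\cdot z_j$ is at most

$$C|\xi|^{q-\lceil q\rceil-1}h^{\lceil q\rceil+1}\le Ch^{q+1}/|\xi|\;.$$

If $h\ge|\xi|/2$, we simply use $|b\cdot z_j|\le3h$. In both cases, by (11),

$$|\Delta(b)|\lesssim\frac{h^q}{L}\cdot\frac{h}{h+|\xi|}\lesssim\frac1L\Big(R^{-q/\beta}\max_{j\in J}\chi_{ij}(b)+\eta^q\Big)\;.$$

The last inequality holds because $h/(h+|\xi|)\le2\max_j\chi_{ij}(b)$ when $h\ge\eta$. In view of (9) and (12), there is a number $\Delta_0=(\log L)^CL^{-1}R^{-q/\beta}$, independent of $S$ and $\pi$, such that

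$$\max_{b\in\mathcal N}|\Delta(b)|\le\Delta_0\;,\qquad\mathbb E_\pi\,\Delta(b)^2\le\Delta_0^2/R\;.\tag{16}$$

*Step 5: choosing signs.* We extract disjoint groups as long as at least $|B|/4$ active indices are unused. Let $\Sigma(b)$ be the sum of the signed errors $\pm\Delta(b)$ of the groups extracted so far, and put

$$\lambda=\Delta_0^{-1}\sqrt{R/L}\;,\qquad\Phi=\sum_{b\in\mathcal N}\cosh(\lambda\Sigma(b))\;.$$

To obtain the next group, apply Steps 3 and 4 to the unused active indices, with $\pi(b)=\cosh(\lambda\Sigma(b))/\Phi$. Since $|\lambda\Delta(b)|\le1$, the average of the new values of $\Phi$ over the two choices $\pm y$ is

$$\Phi\;\mathbb E_\pi\cosh(\lambda\Delta(b))\le\Phi\,\big(1+\lambda^2\,\mathbb E_\pi\Delta(b)^2\big)\le\Phi\,(1+1/L)\;,$$

by (16). We keep the sign that gives the smaller value. There are at most $L/c_0$ steps, so at the end $\Phi\le e^{1/c_0}|\mathcal N|$. By (8) and (9),

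$$\max_{b\in\mathcal N}|\Sigma(b)|\le\frac{\log(2\Phi)}{\lambda}\lesssim L^{-1/2}R^{-1/2-q/\beta}\lesssim L^{-1/\alpha}\;.$$

Set $y_i=0$ wherever it has not been defined. At least $|B|/4$ indices received a value in Step 2 or in a group, and at least half of these values are $\pm1$. This proves (10).

*Step 6: assembling the cells.* Denote by $y^B$ the vector obtained on the cell $B$. By (a) there are at least $c_0^2N_s\ge4N_{2n}$ cells. Lemma 2 provides numbers $t_B\in[-1,1]$, at least half of them equal to $\pm1$, such that $y=\sum_Bt_By^B$ satisfies (6). This vector has at least $(c_0^2N_s/2)(c_0L/8)=cM$ entries $\pm1$. Finally, by (10), homogeneity and (b),

$$\Big|\sum_iy_i|f_i|^q\Big|\lesssim L^{-1/\alpha}\sum_B[f]_B^q\le2L^{-1/\alpha}\|f\|_q^q\;,\quad\forall f\in V\;.\quad\square$$

**Proof of the upper bound in Theorem 3.** Since $1/\alpha>1/2$, the function $\delta(\Lambda)=\Lambda^{-1/\alpha}(\log\Lambda)^C$ of Proposition 3 satisfies the assumptions of Lemma 3 with $\Lambda_1=C'\varepsilon^{-\alpha}\log^{C'}(2/\varepsilon)$, for a sufficiently large $C'=C'(d,q)$. $\square$

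Since the measure is arbitrary, weight functions can be absorbed into it. This covers the classical settings of the Marcinkiewicz–Zygmund inequalities.

**Corollary 2** *Suppose that $q\in(0,\infty)$ is not an even integer. For every measure on the sphere $\mathbb S^d$, (1) holds for real spherical polynomials of degree $n$ with at most $Cn^d\varepsilon^{-2d/(d+1+2q)}\log^C(2/\varepsilon)$ points of the support. The same is true on the torus $\mathbb T^d$ for real trigonometric polynomials of degree $n$ in each variable.*

**Proof.** Use stereographic projection, or the substitutions $x_l=\tan(t_l/2)$. The functions in question take the form $p/w$, where $p\in\mathbb P_{2dn}^d$ and $w>0$ is a fixed polynomial. If $\mu$ is finitely supported in the chart, apply Theorem 3 to $w^{-q}\mu$. The general case follows by the limiting argument of Lemma 3. $\square$

## 4 Lower bounds

Lebesgue measure on a ball shows that $m_q(n,\varepsilon)\ge N_n$, since no nonzero $p\in\mathbb P_n^d$ can vanish at all points of a compression. The next lemma carries lower bounds from small to large degrees.

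**Lemma 4** *If $1\le k\le n$, then $m_q(n,\varepsilon)\ge c\,(n/k)^d\,m_q(k,\varepsilon)$.*

**Proof.** Let $\mu_0$ be a measure that requires $m_q(k,\varepsilon)$ points in degree $k$. Put $s=\lfloor(n+1)/(k+1)\rfloor-1$, so that $k+(k+1)s\le n$ and $N_s\ge c(n/k)^d$. Take unisolvent points $x_1,\dots,x_{N_s}$ for $\mathbb P_s^d$, with Lagrange polynomials $\ell_j$. Let $\mu_\rho$ be the sum of the images of $\mu_0$ under the maps $x\mapsto x_j+\rho x$. For small $\rho>0$ these copies are disjoint.

Let $\nu_\rho$ be an $\varepsilon$-compression of $\mu_\rho$ in degree $n$, with at most $m_q(n,\varepsilon)$ points. Its mass is bounded, by (1) with $p=1$. Along a sequence $\rho\to0$, one fixed copy, say the $j$-th, contains at most $m_q(n,\varepsilon)/N_s$ of the points. Pull this part of $\nu_\rho$ back to $\operatorname{supp}\mu_0$. Along a subsequence it converges to a measure $\nu_0$ with at most that many points.

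For $p\in\mathbb P_k^d$, the polynomial

$$p_\rho(x)=p\big((x-x_j)/\rho\big)\,\ell_j(x)^{k+1}\in\mathbb P_n^d$$

is $\mathcal O(\rho)$ on the other copies, while $p_\rho(x_j+\rho x)\to p(x)$ uniformly on $\operatorname{supp}\mu_0$. Passing to the limit in (1), we see that $\nu_0$ is an $\varepsilon$-compression of $\mu_0$ in degree $k$. Hence $m_q(k,\varepsilon)\le m_q(n,\varepsilon)/N_s$. $\square$

**Proof of the lower bound in Theorem 2.** Let $\mu_0$ be Lebesgue measure on $[-1/2,1/2]^{2d}\subset\mathbb C^d$, and let $\nu$ be an $\varepsilon$-compression in degree $k\ge1$. For multi-indices $I,J$ of length at most $k$, consider

$$\int|1+uz^I+vz^J|^q\,d(\nu-\mu_0)(z)\;.$$

This is a polynomial of degree at most $q$ in $u,\bar u,v,\bar v$, bounded by $3^q\varepsilon$ for $|u|,|v|\le1$. Its coefficients are therefore at most $C\varepsilon$ in modulus. The coefficient of $u\bar v$ is $(q/2)^2\int z^I\bar z^J\,d(\nu-\mu_0)$. A real monomial on $\mathbb R^{2d}$ of degree at most $k$ is a combination of the $z^I\bar z^J$ whose coefficients have moduli summing to at most one. Hence $\nu$ integrates it with error at most $C\varepsilon$.

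Suppose that $\nu$ has fewer than $\binom{\lfloor k/2\rfloor+2d}{2d}$ points. Then some real polynomial $h$ on $\mathbb R^{2d}$, of degree at most $k/2$, vanishes at all of them and satisfies $\int h^2d\mu_0=1$. Expanding $h$ in products of Legendre polynomials shows that the moduli of its monomial coefficients sum to at most $C^k$. Consequently

$$1=\Big|\int h^2\,d(\nu-\mu_0)\Big|\le C_1^k\,\varepsilon\;,$$

with $C_1=C_1(d,q)>1$. Thus $m_q(k,\varepsilon)\ge ck^{2d}$ whenever $C_1^k\varepsilon<1$.

Now take $k=\min\{n,\lfloor\log(1/\varepsilon)/(2\log C_1)\rfloor\}$. If $k\ge1$, Lemma 4 gives $m_q(n,\varepsilon)\ge cn^dk^d$. If $k=0$, the bound $m_q(n,\varepsilon)\ge N_n$ suffices. $\square$

**Proof of the lower bound in Theorem 3.** By Lemma 4 we may take $n=1$. For $\mathbb F=\mathbb R$ and $q\ge1$ this case is essentially contained in [5, 14]; the following argument covers all cases.

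Let $\mu_0$ be normalized Lebesgue measure on the unit ball of $\mathbb F^d=\mathbb R^{\beta d}$. Let $\nu=\sum_{j=1}^mw_j\delta_{a_j}$ be an $\varepsilon$-compression, and put $\tau=\nu-\mu_0$, which has total variation at most $3$. For a Euclidean unit vector $b\in\mathbb F^d$, let $\tau_b$ be the image of $\tau$ under $x\mapsto\langle x,b\rangle\in\mathbb F$. It is supported in the unit ball of $\mathbb F$, and by (1)

$$\big|(\tau_b*|\cdot|^q)(u)\big|\le\varepsilon\,(1+|u|)^q\;,\quad u\in\mathbb F\;.\tag{17}$$

Away from the origin, the Fourier transform of $|u|^q$ on $\mathbb R^\beta$ equals

$$2^{q+\beta}\pi^{\beta/2}\,\frac{\Gamma((q+\beta)/2)}{\Gamma(-q/2)}\,|\xi|^{-q-\beta}\;,$$

cf. [11]. The constant is nonzero because $q$ is not an even integer. Choose $\psi$ with $\widehat\psi\in C_c^\infty(\mathbb R^\beta\setminus\{0\})$ and $\widehat\psi=1$ on $1\le|\xi|\le2$. Then $\psi=|\cdot|^q*\phi$ for a Schwartz function $\phi$.

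For $T\ge1$ write $\psi_T=T^\beta\psi(T\,\cdot)$, and define $\phi_T$ in the same way, so that $\psi_T=T^{q+\beta}\,|\cdot|^q*\phi_T$. By (17), $|(\tau_b*\psi_T)(u)|\le C\varepsilon T^{q+\beta}$ for $|u|\le2$. By the rapid decay of $\psi$, $|(\tau_b*\psi_T)(u)|\le C(T|u|)^{-\beta d}$ for $|u|>2$. Since $\widehat{\tau_b}(\xi)=\widehat\tau(\xi b)$, Plancherel's theorem gives

$$\int_{T\le|\xi|\le2T}|\widehat\tau(\xi b)|^2\,d\xi\le C\big(\varepsilon^2T^{2q+2\beta}+T^{-\beta d}\big)\;.$$

We average over $b$ and use polar coordinates in $\mathbb R^{\beta d}$, which introduces a factor $T^{\beta(d-1)}$. As $2q+\beta(d+1)=2\beta d/\alpha$, we obtain

$$\int_{T\le|y|\le2T}|\widehat\tau(y)|^2\,dy\le C\big(\varepsilon^2T^{2\beta d/\alpha}+T^{-\beta}\big)\;.$$

Define $T_0\ge1$ by $T_0^{\beta d}=\varepsilon^{-\alpha}$, and sum over the dyadic values $1\le T\le T_0$. Since $|\widehat\tau|\le3$ and $\widehat{\mu_0}\in L^2$, it follows that $\int_{|y|\le T_0}|\widehat\nu|^2\,dy\le C$.

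Finally, fix a Schwartz function $\varphi\ge0$ on $\mathbb R^{\beta d}$ with $\varphi(0)=1$ and $\widehat\varphi$ supported in the unit ball. Using $\sum w_j\ge1/2$, we get

$$\frac1{4m}\le\sum_jw_j^2\le\sum_{i,j}w_iw_j\,\varphi\big(T_0(a_i-a_j)\big)\le CT_0^{-\beta d}\int_{|y|\le T_0}|\widehat\nu|^2\,dy\le C\varepsilon^\alpha\;,$$

that is, $m\ge c\,\varepsilon^{-\alpha}$. $\square$

The lower bounds concern the worst case, and the measures of Lemma 4 depend on $n$ and $\varepsilon$. We have not tracked the dependence of the constants on $d$ and $q$, and we do not know whether the logarithmic factor in Theorem 3 can be removed.

On the computational side, for a generic discrete measure each step of the compression in Theorem 2 consists of a convex minimization (Lemma 1), some Hermitian eigenvalue problems (Proposition 1), and the search for a vertex of a polytope (Lemma 2). The last operation plays the role of the sparse nonnegative moment matching in [20]. We have not studied the numerical stability of the procedure.
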